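# SHARP SUPEREXPONENTIAL BOUNDS ON THE TRAJECTORY LENGTH OF A NEWTON-TYPE RECURRENT NEURAL NETWORK FOR SEPARABLE EQUALITY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many design problems in communication networks have a separable convex cost and linear equality constraints. The recurrent neural network of Barbarosou and Maratos solves the strongly convex ones, with residuals that decay at a rate independent of the data. We ask how far its state travels, relative to its initial distance from the solution, in the worst case over separable strongly convex costs of unrestricted conditioning. Consider $n$ variables and $m$ integer constraints whose $m\times m$ minors are at most $\Delta$ in absolute value. For $m\ge15$ and $n\ge9m$, the worst ratio lies between $(\Delta\sqrt m/160)^{n-9m}$ and $2n(\Delta\sqrt{m+2})^{n-m+2}$. In terms of $n$ alone, it is $(\Theta(n/\log n))^{n/2}$ for network flow constraints and $n^{(1/8+o(1))n^2}$ for constraints with coefficients $0,\pm1$. For general costs of condition number $\kappa$, the worst ratio is exactly $(\kappa+1)/(2\sqrt\kappa)$.

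## 1. INTRODUCTION

Routing, flow control and power allocation lead to convex programs in which each variable has its own cost and the variables interact only through linear conservation laws. These are instances of

$$\min\{f(x):\ A^Tx-b=0\},\tag{1}$$

where $A$ is an $n\times m$ matrix with $1\le m<n$. We call $f$ *separable* if $f(x)=\sum_i f_i(x_i)$. The following holds throughout.

**Assumption:** (a) $f\in C^2(\mathbb R^n)$ is strongly convex. (b) $\operatorname{rank}A=m$.

Barbarosou and Maratos [1] solve (1) with the network

$$\dot x=-\rho\left[M\nabla f(x)+(I-MH)A(A^TA)^{-1}(A^Tx-b)\right].\tag{2}$$

Here $\rho>0$, $H=\nabla^2f(x)$, $M=Q_2(Q_2^THQ_2)^{-1}Q_2^T$, and the columns of $Q_2$ are an orthonormal basis of $W=\ker A^T$. They prove that every trajectory is bounded and converges to the minimizer $x^*$, with residuals proportional to $e^{-\rho t}$.

Later work rescales Newton-type flows to obtain arbitrarily short settling times [2], [3]. Rescaling time leaves the curve unchanged, however, and a circuit of bounded speed needs time at least proportional to its length. We therefore study the *stretch* $\mathcal L/R$, where

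$$\mathcal L=\int_0^\infty\|\dot x\|\,dt,\qquad R=\|x_0-x^*\|>0,$$

$x_0$ is the initial point, and $\|\cdot\|$ is the Euclidean norm.

For unconstrained gradient flow, the worst stretch is $\Theta(\sqrt n)$ on separable convex functions, and it is at most $e^{O(n\log n)}$ on all smooth convex functions; see [4] and its references. Without strong convexity, Newton flows and central paths may fail to converge [5]. Parametric network flow and Lasso paths can have exponentially many breakpoints [6], [7], but a count of breakpoints does not bound length from below. The closest published lower bound known to us is Carstensen's parametric shortest path problem with $n^{\Omega(\log n)}$ breakpoints [8], whose successive solutions are distinct $0/1$ vectors.

We give upper and lower bounds of the same form for the stretch of (2) on separable problems. The upper bound uses classical tools, including the fact that diagonally weighted projections are bounded independently of the weights [9], [10]. The main contribution is the matching superexponential lower bound.

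The construction adapts two known ideas. One is the repeated replacement of points by short arithmetic progressions, from Tóth's construction of point sets with many halving lines [11], [12]. The other is the use of characters of the cube to obtain long geometric sequences of subset sums, as in Goldmann's construction reported in [13], which builds on [14].

Section 2 derives the upper bounds. Section 3 constructs the long trajectories. Two examples follow in Section 4, and Section 5 concludes.

## 2. DERIVATION OF THE UPPER BOUNDS

Put $s=e^{-\rho t}$, $d=x_0-x^*$ and $c=\nabla f(x_0)$. Multiplying (2) by $A^T$ and by $Q_2^TH$ gives, as in [1],

$$x(s)-x^*-sd\in W,\qquad \nabla f(x(s))-sc\in W^\perp.\tag{3}$$

Thus $x(s)$ is the unique minimizer of $f(x)-s\,c^Tx$ on $x^*+sd+W$. By the implicit function theorem it is $C^1$ on $[0,1]$, and

$$x'-d\in W,\qquad Hx'-c\in W^\perp,\qquad \mathcal L=\int_0^1\|x'\|\,ds.\tag{4}$$

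The first bound does not require separability. Example 1 shows that it is exact.

**Proposition:** If $\mu I\preceq H\preceq\kappa\mu I$ along the trajectory, for some $\mu>0$, then $\mathcal L/R\le(\kappa+1)/(2\sqrt\kappa)$.

**Proof:** Scale $f$ so that $\mu=1$. Let $g(s)=\nabla f(x(s))$ and $e=g(1)-g(0)$. Since $g(0)\in W^\perp$, (4) gives $(x'-d)^T(g'-e)=0$. Integrating, we get $\int_0^1x'^Tg'\,ds=d^Te$.

From $(H-I)(\kappa I-H)\succeq0$ we have $\kappa\|x'\|^2\le(\kappa+1)x'^Tg'-\|g'\|^2$. Jensen's inequality now yields

$$\kappa\mathcal L^2\le(\kappa+1)R\|e\|-\|e\|^2\le(\kappa+1)^2R^2/4.\qquad\blacksquare$$

A *circuit* is a nonzero vector of $W$ with inclusion-minimal support. We use the conformal decomposition theorem [15]: every $u\in W$ is a sum of circuits $z$ such that $z_iu_i>0$ whenever $z_i\ne0$.

**Theorem 1:** Let $f$ be separable, and let $A$ be an integer matrix whose $m\times m$ minors have absolute value at most $\Delta$. Then, from every initial point, feasible or not,

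$$\mathcal L\le 2n\left(\Delta\sqrt{m+2}\right)^{n-m+2}R.$$

**Proof:** Put $D=\Delta\sqrt{m+2}$. In this proof circuits are scaled to have coprime integer entries. A circuit has at most $m+1$ nonzero entries, each at most $\Delta$ in absolute value by Cramer's rule. Hence $\|z\|^2+1\le D^2$.

By (4), $x'=d+u+w$, where $u=Mc$ and $w=-MHd$ lie in $W$ and satisfy

$$Hu-c\in W^\perp,\qquad H(d+w)\in W^\perp,\qquad\int_0^1(u+w)\,ds=0.\tag{5}$$

We first bound $w$. Write $w=\sum_k\tau_kz^k$ conformally, with $\tau_k>0$. The matrix $H$ is diagonal and positive, and $(z^k)^TH(d+w)=0$. So the support of each $z^k$ contains an index $i$ with $w_i(d_i+w_i)\le0$, and therefore $|w_i|\le|d_i|$. Assign $k$ to one such index. The coefficients assigned to $i$ add up to at most $|d_i|$. Consequently

$$\|w\|\le D\|d\|_1\le D\sqrt n\,R.\tag{6}$$

Next consider the finite system

$$\ell^Tz\ge1\quad\text{for all circuits $z$ with }c^Tz>0,$$

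where $\ell$ must vanish at the indices of $m$ fixed independent rows of $A$. It is solvable: subtract from $c$ a vector of $W^\perp$ that cancels these entries, and scale up.

A solvable system of linear inequalities has a solution obtained from a nonsingular square subsystem of equalities, with the remaining unknowns zero. Here that subsystem is integral and of order at most $n-m$. Cramer's rule and Hadamard's inequality give a solution with $\|\ell\|\le\sqrt n\,D^{n-m}$.

Every circuit $z$ in a conformal decomposition of $u$ has $c^Tz=z^THu>0$. Thus $\|u\|\le D\,\ell^Tu$. Since $\ell$ does not depend on $s$, (5) and (6) give

$$\int_0^1\|u\|\,ds\le-D\,\ell^T\!\int_0^1w\,ds\le nD^{n-m+2}R.$$

Finally, $\|d+w\|\le(1+D\sqrt n)R\le nD^{n-m+2}R$. $\blacksquare$

## 3. LONGEST TRAJECTORIES

Take a connected directed multigraph with $n$ arcs and $m+1$ nodes, one of which is called the *ground*. Its *flow matrix* is the arc–node incidence matrix with the ground column deleted. An arc has *gain* $\Delta\ge1$ if the entry at its head is multiplied by $\Delta$.

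With one such arc, all minors have absolute value at most $1+(\Delta-1)=\Delta$, because incidence matrices are totally unimodular. The case $\Delta=1$ is ordinary flow conservation.

**Theorem 2:** Let $m\ge15$ and $n\ge9m$, and let $\Delta\ge1$ be rational with $\Delta\sqrt m\ge160$. There is an $n\times m$ flow matrix $A$ of rank $m$, with one arc of gain $\Delta$, that has the following property. For $b=0$ and every $\varepsilon>0$, there are a separable strongly convex polynomial $f$ and a feasible $x_0$ such that the trajectory of (2)

(i) stays within $\varepsilon R$ of the segment $[x_0,x^*]$;

(ii) travels at least $(\Delta\sqrt m/160)^{n-9m}R$ before its distance from $x^*$ first falls to $R/2$.

When $\Delta\sqrt m<160$, the lower bound in the abstract follows from $\mathcal L\ge R$.

The proof has three steps. We show that motion along a circuit can be replaced by rapid alternation between two other circuits. We then realize repeated replacements by an objective function. Finally, we build a graph that permits many replacements.

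### 3.1. Splitting a circuit

Fix $A$ and a vector $c\notin W^\perp$. Circuits may now have any scaling. The *cost* of $z$ is $c^Tz$, and $z$ is *positive* if its cost is positive.

A *split* of $z$ is an identity $z=z'+z''$ with

$$z=p+q,\qquad z'=p+h,\qquad z''=q-h,\tag{7}$$

subject to three conditions:

- $p,q,h$ are nonzero and have pairwise disjoint supports;
- $z'$ and $z''$ are positive vectors of $W$;
- $z'$ and $z''$ span all vectors of $W$ supported in the union of the three supports.

Then $z,z',z''$ are positive circuits. The basic example is a cycle cut in two by a path $h$. Splits are preserved by positive scaling. We say that $z$ *yields* $Y$ if finitely many successive splits turn it into vectors whose norms add up to at least $Y$.

Let $G=W^\perp+\mathbb Rc$. The *clock* of $g\in G$ is the number $\sigma$ with $g-\sigma c\in W^\perp$. For an index set $U$, the projection of $W^\perp$ onto $\mathbb R^U$ is the orthogonal complement of $W\cap\mathbb R^U$ in $\mathbb R^U$. This gives an extension rule.

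**(E)** If $\gamma\in\mathbb R^U$ satisfies $\gamma^Ty=\sigma c^Ty$ for all $y\in W\cap\mathbb R^U$, then $\gamma$ extends to a vector of $G$ with clock $\sigma$.

In particular, any values on the support of a positive circuit $y$ that have the signs of $y$ extend to a vector with positive clock.

We next describe a discrete model of (3). A *script* consists of the following data.

- For each coordinate $i$, a finite set of real *thresholds* $a$ with weights $w_i(a)>0$. We put $w_i=0$ elsewhere.
- A sequence of *events* $(g^j,z^j)$, $j=1,\dots,T$. The points $g^j\in G$ have strictly increasing clocks, the *labels* $z^j$ are positive circuits, and

$$w_i(g_i^j)=|z_i^j|\quad\text{for all }i,j.\tag{8}$$

Define $\nu_i(y)=\frac12\sum_aw_i(a)\operatorname{sgn}(y-a)$ and $\nu(g)=(\nu_i(g_i))_i$. The nondecreasing function $\nu_i$ plays the role of the inverse of $f_i'$. Event $j$ moves the state from $\nu(g^j)-z^j/2$ to $\nu(g^j)+z^j/2$. The motion between events is measured by the *leak*

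$$E=\sum_{j<T}\left\|\nu(g^{j+1})-\nu(g^j)-\tfrac12(z^j+z^{j+1})\right\|_1.\tag{9}$$

**Lemma 1:** Let a script have $T$ events and leak $E$. Let (7) be a split, and let $N=2K+1$ be a positive odd integer. There is a script with leak at most $NE+2T^2\|h\|_1$ in which each old event is replaced, in order, by a block of events as follows:

- an event with label $y\ne z$ becomes $N$ events with label $y$;
- an event with label $z$ becomes $2N$ events with labels $z',z'',\dots,z',z''$.

**Proof:** Put $\delta_i=c^Tz'/\|p\|_1$ on $\operatorname{supp}p$, $\delta_i=c^Tz''/\|q\|_1$ on $\operatorname{supp}q$, and $\delta_i=1$ elsewhere. For each label $y$, rule (E) gives $\gamma^y\in G$ with positive clock and

$$\gamma^y_i=\delta_i\operatorname{sgn}y_i\quad\text{on }\operatorname{supp}y.$$

For $y=z$ we may also require $\gamma^z=0$ on $\operatorname{supp}h$. Indeed, these values give $(\gamma^z)^Tz'=c^Tz'$ and $(\gamma^z)^Tz''=c^Tz''$, so (E) applies with $\sigma=1$.

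Rule (E) with $\sigma=-c^Tz''/c^Tz$, checked on $z$ and $z'$, also gives $\alpha\in G$ such that

$$\alpha_i=\begin{cases}0,&i\in\operatorname{supp}p,\\ -\gamma^z_i,&i\in\operatorname{supp}q,\\ -\dfrac{(c^Tz')(c^Tz'')}{(c^Tz)\|h\|_1}\operatorname{sgn}h_i,&i\in\operatorname{supp}h.\end{cases}$$

Choose $\theta\in(0,1)$ so that $\theta\alpha_i$ is not an integer multiple of $\gamma_i^y$, for any label $y$ and any $i\in\operatorname{supp}h$. Since these $\alpha_i$ are nonzero, only countably many values are excluded.

*New events.* Let $\eta>0$ be small, and let $k$ run through $-K,\dots,K$. If $z^j=y\ne z$, the block consists of the events $(g^j+\eta k\gamma^y,\,y)$. If $z^j=z$, it consists of the pairs

$$\big(g^j+\eta(\theta\alpha+k\gamma^z),\,z'\big),\qquad\big(g^j+\eta(\theta\alpha+(k+\theta)\gamma^z),\,z''\big).$$

Clocks increase within each block, and also between blocks when $\eta$ is small.

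*New thresholds.* Replace each threshold $a$ of coordinate $i$ by the $N$ *teeth* $a+\eta k\delta_i$, each of weight $w_i(a)$. For $z^j=z$ and $i\in\operatorname{supp}h$, add the *relay* $g^j_i+\eta\theta\alpha_i$ with weight $|h_i|$. Coinciding relays are counted once.

*Condition (8).* For small $\eta$, two new numbers can coincide only if they are perturbations of the same old number. Relays come from numbers that were not thresholds, so they differ from all teeth.

In a block with label $y\ne z$, coordinates in $\operatorname{supp}y$ lie on teeth. The other coordinates meet no tooth, and they meet no relay by the choice of $\theta$. In a block replacing $z$, the offsets from $g_i^j$, divided by $\eta$, are as follows.

| label | $i\in\operatorname{supp}p$ | $i\in\operatorname{supp}q$ | $i\in\operatorname{supp}h$ |
|---|---|---|---|
| $z'$ | $k\gamma_i^z$ (tooth) | $(k-\theta)\gamma_i^z$ (no threshold) | $\theta\alpha_i$ (relay) |
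| $z''$ | $(k+\theta)\gamma_i^z$ (no threshold) | $k\gamma_i^z$ (tooth) | $\theta\alpha_i$ (relay) |

The remaining coordinates meet no threshold. Hence (8) holds.

*The leak.* Write the new $\nu$ as a tooth part plus a relay part. Divide the labels in the same way: the relay part is $\pm h$ in blocks replacing $z$, and zero in other blocks. By the triangle inequality, we may bound (9) for each part separately.

Within block $j$, each coordinate in $\operatorname{supp}z^j$ crosses its $N$ teeth in order, in the direction of $z^j_i$, and every crossing is an event. So the teeth contribute no leak inside a block. Their state is $N(\nu(g^j)-z^j/2)$ before the block and $N(\nu(g^j)+z^j/2)$ after it, where $\nu$ is the old function. Their total contribution is therefore $NE$.

A coordinate $i\in\operatorname{supp}h$ has at most $T$ relays. In a block replacing $z$, this coordinate is constant and consecutive relay labels cancel, so the contribution is zero. In any other block the coordinate is monotone, so the contribution is at most $T|h_i|$. Each junction between blocks contributes at most $(T+1)|h_i|$. The sum is at most $2T^2|h_i|$. $\blacksquare$

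### 3.2. Realization by an objective function

The added leak in Lemma 1 does not grow with $N$, so it becomes negligible after normalization. We remove what remains with $2m$ extra variables. Fix $m$ independent rows of $A$, called *basic*. Let $\bar A$ be $A$ with two further copies $i^+,i^-$ of each basic row $i$.

**Lemma 2:** Let $A$ be rational, and let a positive circuit $z_0$ yield $Y$. For every $\varepsilon>0$ there are a separable strongly convex polynomial $f$ and a feasible initial point for the constraints $\bar A^Tx=0$ with the following properties. The trajectory stays within $\varepsilon R$ of $[x_0,x^*]$, and it travels at least $YR/(3\|z_0\|)$ before its distance from $x^*$ first falls to $R/2$.

**Proof:** We may assume that equal vectors are treated equally in the splitting of $z_0$. To arrange this, take the vectors that occur in order of increasing cost, and treat all copies of each like the copy with the largest yield.

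*The script.* Let $T_0$ be a large multiple of 5. Choose $\gamma\in G$ equal to $\operatorname{sgn}z_0$ on $\operatorname{supp}z_0$. Take the events $(j\gamma,z_0)$ for $1\le j\le T_0$, with thresholds $j\gamma_i$ of weight $|z_{0,i}|$ for $i\in\operatorname{supp}z_0$. This script has zero leak.

Apply Lemma 1 to the splits in order of decreasing cost, with parameters $N_1,N_2,\dots$. Put $Z=T_0\prod_lN_l$. By choosing each $N_l$ large after the earlier ones, we make the final leak satisfy $E/Z=o(1)$. Here and below, $o(1)$ denotes a quantity that can be made arbitrarily small with $T_0$ fixed.

The final events form $T_0$ consecutive groups. After division by $Z$, the labels of each group add up to $z_0/T_0$, and their norms add up to at least $Y/T_0$.

*Feasible states.* For each event choose $\gamma^j\in G$ equal to $\operatorname{sgn}z^j$ on $\operatorname{supp}z^j$, and take the two points $g^j\mp\eta\gamma^j$. For small $\eta$, the values of $\nu$ at these points are $\nu(g^j)\mp z^j/2$. We obtain points $\hat g^0,\dots,\hat g^{2T-1}$ with clocks $\sigma_0<\dots<\sigma_{2T-1}$.

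The increments of $(\nu(\hat g^l)-\nu(\hat g^0))/Z$ are alternately the vectors $z^j/Z\in W$ and leak vectors of total norm $o(1)$. For each leak vector $e$, there is a unique $e'$ supported on the basic indices with $e+e'\in W$, and it depends linearly on $e$. At that step, add $\max(e_i',0)$ to variable $i^+$ and $\min(e_i',0)$ to variable $i^-$.

This produces states $\xi^l\in\ker\bar A^T$ with $\xi^0=0$. Their $i^+$ coordinates are nondecreasing and their $i^-$ coordinates are nonincreasing. The total correction is $o(1)$.

Extend $c$ by $\bar c_{i^\pm}=c_i\pm B$, and extend $\hat g^l$ by $\hat g^l_{i^\pm}=\hat g_i^l\pm B\sigma_l$. Then $\hat g^l-\sigma_l\bar c\in\operatorname{range}\bar A$. For large $B$, the sequence $\hat g^l_{i^+}$ strictly increases and $\hat g^l_{i^-}$ strictly decreases. Since each $\nu_i$ is nondecreasing, every coordinate, old or new, satisfies

$$\xi_i^l<\xi_i^{l'}\ \Longrightarrow\ \hat g_i^l<\hat g_i^{l'}.\tag{10}$$

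*The objective.* By (10), there is a convex piecewise linear function $F_i$ with $\hat g_i^l$ in the interior of $\partial F_i(\xi_i^l)$ for all $l$. Its slope between consecutive values of $\xi_i^l$ is chosen strictly between the corresponding sets of values of $\hat g_i^l$, and its two outer slopes lie beyond all these values. Hence $\xi^l$ is the unique minimizer of $\sum_iF_i(x_i)-\sigma_l\bar c^Tx$ on $\ker\bar A^T$.

On a large interval, $F_i$ can be approximated uniformly by polynomials $P_i$ that are strongly convex on $\mathbb R$. To obtain them, mollify $F_i$, approximate the square root of the second derivative by a polynomial $\pi$, and integrate $\pi^2+\delta$ twice, with $\delta>0$ small.

Let $X(\sigma)$ minimize $\sum_iP_i(x_i)-\sigma\bar c^Tx$ on $\ker\bar A^T$. By convexity, a sufficiently close approximation gives $\sum_l\|X(\sigma_l)-\xi^l\|=o(1)$. Set

$$f(x)=\sum_iP_i(x_i)-\sigma_0\bar c^Tx,\qquad x_0=X(\sigma_{2T-1}).$$

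By (3), the trajectory is $X(\sigma)$ with $\sigma$ decreasing from $\sigma_{2T-1}$ to $\sigma_0$.

*The trajectory.* Let $y_0=x^*$, and let $y_j$ be the point of the trajectory corresponding to the end of group $j$. Then $y_j=(j/T_0)z_0+o(1)$, with $z_0$ padded by zeros. In particular, $R=\|z_0\|+o(1)$.

The arc from $y_j$ to $y_{j-1}$ has length at least $Y/T_0-o(1)$. It is also a complete trajectory for $f$ plus a linear function. Theorem 1, applied after clearing denominators in $\bar A$, bounds its length by $C\|z_0\|/T_0+o(1)$, where $C$ depends only on $\bar A$.

For large $T_0$, the whole trajectory thus lies within $\varepsilon R$ of the segment. The arcs with $j>3T_0/5$ are traversed first and stay farther than $R/2$ from $x^*$. Their total length is at least $2Y/5-o(1)\ge YR/(3\|z_0\|)$. $\blacksquare$

### 3.3. A graph with large yield

**Proof of Theorem 2:** Let $r=2^k$, $k\ge0$, be the largest power of two with $10r+5\le m$. Then $r\ge m/25$.

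*The graph.* It has the following parts.

- There are $2r$ *bundles*, each consisting of $L$ parallel arcs from its own entry node to its own exit node.
- There are three *buses*. Bus $a$ is a directed path of $2r$ arcs from $u_a$ to $v_a$, together with a *return arc* from $v_a$ to $u_a$. For each $i$, one further arc leads from the tail of the $i$th path arc to the entry of bundle $i$. Another leads from the exit of bundle $i$ to the head of that path arc.
- There are three more nodes: the ground $o$, and $o_1,o_2$. The arc of gain $\Delta$ leads from $o_1$ to $o_2$.
- A *switch arc* joins each ordered pair of distinct nodes among $o,o_1,o_2$ and the six nodes $u_a,v_a$.
- There are $m-10r-5$ pendant nodes, each attached by one arc.

The graph has $m+1$ nodes, and $m+8r+71$ arcs outside the bundles. Take $L$ maximal so that there are at most $n-2m$ arcs, and reach this number by adding unused parallel arcs. The number of bundle arcs is

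$$J=2rL>n-3m-10r-71\ge n-4m-66\ge n-9m+9.\tag{11}$$

Choose as basic rows a spanning tree that avoids the gain arc. The matrix $\bar A$ of Lemma 2 then has the size and form required by the theorem.

Switch arcs have a small cost $\eta>0$, chosen last. Bundle arcs receive their costs below. All other arcs have cost zero.

Consider a connected subgraph that contains the ground or omits the gain arc. Elimination along a spanning tree shows that the vectors of $W$ supported on it have dimension equal to its number of arcs minus its number of nodes plus one. Each split below takes place on such a subgraph, formed by three internally disjoint paths with common ends. The dimension is then two, as a split requires.

*Two operations.* Let $F$ be a set of bundle arcs, at most one from each bundle, with total cost $c(F)>0$. Let $\Pi_a(F)$ be the unit flow from $u_a$ to $v_a$ along bus $a$ that makes a detour through every arc of $F$. Adding the return arc gives a cycle $C_a(F)$ of cost $c(F)$, which we call a *register* holding $F$.

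Let $F,F',F''$ be such sets, using disjoint sets of bundles. The three buses may be permuted in what follows.

*Doubling. If $c(F)>c(F')+c(F'')+3\eta$, then $C_1(F)$ splits into $C_2(F')$, $C_3(F'')$ and other positive circuits.*

Let $p$ be the return arc of bus 1, let $q=\Pi_1(F)$, and let

$$h=[u_1u_2]+\Pi_2(F')+[v_2u_3]+\Pi_3(F'')+[v_3v_1],$$

where brackets denote switch arcs. Both $p+h$ and $q-h$ are positive. The return arc of bus 2 is a chord of $p+h$, and it splits off $C_2(F')$. The return arc of bus 3 then splits off $C_3(F'')$, leaving a cycle of cost $3\eta$.

*Amplification. If $c(F)>\Delta c(F')+(2+2\Delta)\eta$, then $C_1(F)$ splits into $\Delta C_2(F')$ and other positive circuits.*

Use the same $p$ and $q$, with

$$h=[u_1o_1]+\text{(gain arc)}+\Delta\big([o_2u_2]+\Pi_2(F')+[v_2o]\big)+[ov_1].$$

There is no constraint at the ground, so $p+h$ and $q-h$ belong to $W$. Both are positive. The return arc of bus 2, carrying flow $\Delta$, splits $p+h$ into $\Delta C_2(F')$ and a circuit of cost $(2+2\Delta)\eta$.

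*Costs of the bundle arcs.* Divide the bundles into two *banks*, each indexed by $\{0,1\}^k$. The $l$th arcs of the bundles form *layer* $l$. A *level* consists of a bank, a layer and a set $S\subseteq\{1,\dots,k\}$.

There are $J$ levels. Number them so that the banks alternate and $|S_j|$ is nonincreasing. Put $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$. For small $\omega>0$, give the arc with index $y$ in a given bank and layer the cost

$$\sum_j\omega^j\chi_{S_j}(y),$$

where $j$ runs over the levels with that bank and layer.

A *cell* of level $j$ consists of the arcs in its bank and layer whose indices agree on $S_j$ with a fixed word of even weight. There are $2^{|S_j|-1}$ disjoint cells if $S_j\ne\emptyset$, and one cell otherwise.

If $j'<j$ has the same bank and layer, then $S_{j'}\not\subseteq S_j$. Hence $\chi_{S_{j'}}$ sums to zero on every cell of level $j$. Each such cell therefore has cost

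$$2^{k-|S_j|}\,\omega^j\,(1+O(\omega))\qquad(\omega\to0).\tag{12}$$

*The yield.* Put $I_j=\max(|S_j|-3,1)$. At level $j$, choose one *top* union of $2^{I_j}-1$ cells. For each $1\le i<I_j$, also choose two unions of $2^i-1$ cells. All these unions can be taken disjoint. If $I_j=1$, only one cell is needed. Otherwise fewer than $3\cdot2^{I_j}$ cells are needed, and $4\cdot2^{I_j}$ are available.

By (12), for small $\omega$ all cells have positive cost, and two strict inequalities hold:

- for $i\ge2$, a union of $2^i-1$ cells costs more than the two unions of $2^{i-1}-1$ cells of the same level together;
- a cell of level $j$ costs more than $\Delta$ times the top union of level $j+1$.

Fix such an $\omega$. Then choose $\eta$ so small that the hypotheses of the two operations hold in all these cases.

Start with a register $z_0$ holding the top union of level 1. At level $j$, repeated doubling turns a register holding the top union into $2^{I_j-1}\ge2^{|S_j|-4}$ registers holding single cells. For $j<J$, amplification turns each of these into $\Delta$ times a register holding the next top union, which lies in the other bank.

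The mean of $|S_j|$ is $k/2$, and every register has norm at least 1. So $z_0$ yields $Y=\Delta^{J-1}(\sqrt r/16)^J$. Since $z_0$ is a simple cycle avoiding the ground, $\|z_0\|\le\sqrt m$. Using $r\ge m/25$, then (11) and $\Delta\sqrt m\ge160$, we obtain

$$\frac{Y}{\|z_0\|}\ge\frac1{80}\left(\frac{\Delta\sqrt m}{80}\right)^{J-1}\ge\frac{2^8}{80}\left(\frac{\Delta\sqrt m}{160}\right)^{n-9m}.$$

As $2^8/80>3$, Lemma 2 completes the proof. $\blacksquare$

### 3.4. Dependence on the number of variables

**Corollary:** Take the supremum of the stretch over separable problems with $n$ variables, over all $m<n$, and over all initial points. As $n\to\infty$, it equals

(a) $(\Theta(n/\log n))^{n/2}$ for flow matrices without gains, and also for totally unimodular matrices;

(b) $n^{(1/8+o(1))n^2}$ for matrices with entries $0,\pm1$.

**Proof:** (a) Take $\Delta=1$ and $m=\lfloor n/\ln n\rfloor$ in Theorem 2. For large $n$, the stretch is at least $(\sqrt m/160)^ne^{-9n/2}$.

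For the upper bound, write $v=m+2=\tau n/\ln n$. We claim that $v^{n-v}\le(n/\ln n)^n$. This is clear if $\tau\le1$. If $\tau>1$, then $v\ge\sqrt n$, and so

$$v^{n-v}\le(\tau e^{-\tau/2}n/\ln n)^n\le(n/\ln n)^n.$$

Theorem 1 now bounds the stretch by $2n(n+1)^2(n/\ln n)^{n/2}$.

(b) Hadamard's inequality allows $\Delta=m^{m/2}$ in Theorem 1. The logarithm of the stretch is therefore at most

$$\ln(2n)+\tfrac12(n-m+2)(m+1)\ln(n+1)\le(\tfrac18+o(1))\,n^2\ln n.$$

For the lower bound, let $k=\lfloor n/2\rfloor$. Alon and Vũ [16] proved that there are invertible $k\times k$ matrices $B$ with entries $0,1$ such that the largest absolute entry of $B^{-1}$ is $\Delta=k^{(1/2+o(1))k}$. Let this entry be in position $(i,j)$.

Apply Theorem 2 with this $\Delta$, with $m=15$, and with $n-k$ variables. Let $x_1$ be the variable of the gain arc. Add variables $y\in\mathbb R^k$ and constraints $By=x_1e_j$, where $e_j$ is the $j$th unit vector. Replace the term $\Delta x_1$ in the old constraints by the equal term $\pm y_i$. The new matrix has full rank and entries $0,\pm1$.

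Add $\delta\|y\|^2-\delta\|B^{-1}e_j\|^2x_1^2$ to the objective. For small $\delta>0$ the objective remains separable and strongly convex, and the added term vanishes on the feasible set. By (3), the new trajectory is the image of the old one under $x\mapsto(x,x_1B^{-1}e_j)$.

This map does not decrease length, and it increases $R$ by a factor of at most $1+\sqrt k\,\Delta$. The new stretch is thus at least

$$\frac{(\Delta\sqrt{15}/160)^{n-k-135}}{1+\sqrt k\,\Delta}=n^{(1/8+o(1))n^2}.\qquad\blacksquare$$

## 4. ILLUSTRATIVE EXAMPLES

Example 1 shows that the Proposition is exact, and that Theorem 1 fails without separability even for $n=2$. Example 2 displays a single split.

**Example 1:** Let $\kappa>1$, let $K=\{x\in\mathbb R^2:x_2\ge\sqrt\kappa\,|x_1|\}$, and take the constraint $x_1=-1$. The function

$$f_0(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,K)^2$$

is 1-strongly convex, and its gradient is $\kappa$-Lipschitz. Put $a=(\kappa-1)/(2\sqrt\kappa)$. Then

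$$\frac{\partial f_0}{\partial x_2}(\pm1,a)=a-\frac{(\kappa-1)(\sqrt\kappa-a)}{\kappa+1}=0.$$

So the minimizers of $f_0$ on the lines $x_1=1$, $x_1=0$ and $x_1=-1$ are $(1,a)$, $(0,0)$ and $(-1,a)$.

Mollification gives smooth functions $f$ with $I\preceq\nabla^2f\preceq\kappa I$ whose three minimizers are arbitrarily close to these points. Start at the first minimizer. By (3), the trajectory passes through the second and ends at the third. Its stretch therefore comes arbitrarily close to

$$\sqrt{1+a^2}=\frac{\kappa+1}{2\sqrt\kappa}.$$

The same lower bound holds for every continuous path from $x_0$ to $x^*$ along which $\|Q_2^T\nabla f\|$ does not increase. This residual is initially zero, so such a path must cross $x_1=0$ at the second minimizer. Among networks with this monotonicity, (2) thus has the least possible worst-case stretch at every condition number.

**Example 2:** Take the constraint $x_1+x_2+x_3=0$ and $c=(-1,0,1)$. The circuit $z=(-1,0,1)$ splits into $z'=(-1,1,0)$ and $z''=(0,-1,1)$.

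Let $\psi$ be smooth, odd and 1-periodic, with $|\psi'|<1$, and let $N$ be a positive integer. Let $f_1'$ and $f_3'$ be the inverses of $y\mapsto y+\psi(Ny)/N$ and $y\mapsto y-\psi(Ny)/N$, and let $f_2=\delta x_2^2$. As $\delta\downarrow0$, the feasible minimizer of $f-s\,c^Tx$ tends to

$$x(s)=sz+\frac{\psi(Ns)}N(z'-z''),\qquad0\le s\le1.$$

If $|\psi'|$ is close to 1 on most of a period, the velocity alternates approximately between $2z'$ and $2z''$. The curve then stays within $O(1/N)$ of a segment and is almost twice as long. The second coordinate acts as the relay of Lemma 1.

## 5. CONCLUSIONS

For separable objectives, the boundedness theorem of [1] strengthens to a length bound that depends only on the constraint matrix. We have shown that the bound of Theorem 1 is best possible, up to a constant factor in the base and $O(m)$ in the exponent. The worst stretch is superexponential already for network flows, even along trajectories that stay arbitrarily close to a straight segment. No rescaling of time changes this.

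The lower bound of Theorem 2 concerns the curve traced by (2), and does not apply to all methods for (1). We have not bounded the degrees of the constructed polynomials. By the Proposition, their conditioning along the trajectory is necessarily at least the square of the stretch. The worst stretch for polynomials of fixed degree is not determined here.
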